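# All Projections of the Symmetric Perceptron and Recovery of the Constraints from the Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the solution set of the symmetric binary perceptron looks like from an arbitrary direction, which may be chosen after seeing the constraints.

At every density below capacity we determine the law of the projection of a uniformly random solution, simultaneously for all directions. It is asymptotically a sum of independent truncated Gaussians, signs and one Gaussian, with coefficients given by a resolvent of the constraint matrix. In odd dimension there is one sign more than there are coordinates: their product. It follows that (i) the covariance matrix is close to a resolvent in operator norm, with a rank-one correction of order one in odd dimension; (ii) the solutions satisfy no $\pm1$ constraints other than the given ones; (iii) $\Theta(n)$ random solutions are necessary and sufficient to recover the constraints exactly. Our lower bound on this number equals the storage capacity, and it is asymptotically attained as the margin tends to zero.

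## 1 Introduction

The symmetric binary perceptron [APZ19] models a neuron with $\pm1$ weights that stores random patterns. Let $G$ be an $m\times n$ matrix of independent uniform signs, with rows $G_1,\dots,G_m$. For $\kappa>0$, the solution set is
$$S(G)=\{x\in\{\pm1\}^n:\ |G_j\cdot x|\le\kappa\sqrt n\ \text{ for all } j\}.$$

Patterns and solutions lie in the same cube and enter the constraint symmetrically. A list of solutions is therefore itself a perceptron instance, and the vectors $\pm G_j$ solve it. Does it have any other solutions? To exclude a candidate $g$ one needs the law of $g\cdot X$ for a random solution $X$, and all $2^n$ candidates must be handled at once. This leads to our main question: *what is the law of $u\cdot X$ when the direction $u$ may depend on $G$ in any way?*

Several lines of work are related.

- **Counting and freezing.** The capacity, and the fact that typical solutions are isolated, were established in [APZ19, PX21, ALS21]. Abbe, Li and Sly [ALS21] related the fluctuations of $|S(G)|$ to signed cycle counts. For Gaussian disorder the critical window was found in [Alt22, SS23], and Du, Gong, Huang and Li [DGHL26] compared the free energy with that of a spherical Hopfield model. The covariance of that comparison model is approximately a resolvent of the form used below.

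- **Pair correlations.** Section 2.3 of [ALS21] observes heuristically that pairs of coordinates interact as in the Sherrington–Kirkpatrick (SK) model. For SK at high temperature, El Alaoui and Gaitonde [EG22] bounded the covariance matrix. Brennecke, Schertzer, Xu and Yau [BSXY22] showed that it is close to a resolvent in operator norm, by extracting self-avoiding paths from the expansion of [ALR87]. This is the closest earlier result, and our treatment of the covariance follows its plan.

- **Projections.** Central limit theorems under mean-field Gibbs measures are known for directions independent of the disorder and for particular directions such as local fields [Che10, WT23]. We know of no description of the projections that is uniform over all directions, even for SK.

- **Learning from solutions.** Learning from random satisfying assignments was studied in [DDS12], and for CNF formulas in the local lemma regime in [FYYZ25]. Here every constraint involves every variable, and typical solutions are frozen.

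**Our contribution.** We compute every cumulant tensor of the uniform measure on $S(G)$, up to a polynomially small error in injective norm, at all densities below capacity. This determines all projections. A version conditioned on the exact value of one margin then separates each row from vectors that differ from it in a single entry, and gives exact recovery from $O(n)$ solutions.

## 2 Main Results

### 2.1 Main Theorem

Let $\gamma$ be a standard Gaussian, $\xi$ a standard Gaussian conditioned on $[-\kappa,\kappa]$, and $\sigma$ a uniform sign. Put
$$P_\kappa=\mathbb P(|\gamma|\le\kappa),\qquad \alpha_c=\frac{\log2}{\log(1/P_\kappa)},\qquad \theta=1-\mathbb E\xi^2\in(0,1).$$
Throughout, $\kappa>0$ and $0<\alpha<\alpha_c$ are fixed and $m=\lfloor\alpha n\rfloor$. Given $G$, the vector $X$ is uniform on $S(G)$, with law $\mu_G$. Constants $c,C>0$ may depend on fixed parameters, and "w.h.p." means with probability tending to one.

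The answer depends on the parity of $n$. Write $\chi(x)=\prod_ix_i$, and let $K$ be the largest integer at most $\kappa\sqrt n$ with $K\equiv n\pmod 2$.

**Definition 2.1 (Completion).** If $n$ is odd, let $N=n+1$ and $\bar K=K-1$, and complete solutions $x$ and patterns $g$ by
$$\bar x=(x,\chi(x)),\qquad \bar g=\big(g,\,-(-1)^{(n-K)/2}\chi(g)\big).$$
If $n$ is even, let $N=n$, $\bar K=K$, $\bar x=x$ and $\bar g=g$.

In both cases
$$|g\cdot x|\le\kappa\sqrt n\iff|\bar g\cdot\bar x|\le\bar K.\tag{1}$$
Indeed, $\sum_iy_i\equiv N-1+\chi(y)\pmod4$ for $y\in\{\pm1\}^N$. For odd $n$ this gives $|\bar g\cdot\bar x|\equiv\bar K\pmod 4$, while $\bar g\cdot\bar x=g\cdot x\pm1$.

Let $A$ be the $m\times N$ matrix with rows $A_j=\bar G_j/\sqrt N$. For $u\in\mathbb R^N$ define
$$\Sigma=\Big((1-\alpha\theta)\,\mathrm{Id}+\frac{\theta}{1-\theta}A^\top A\Big)^{-1},\qquad a=a(u)=\frac{A\Sigma u}{1-\theta},\qquad b=b(u)=\Sigma u .$$
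We will see that $c\,\mathrm{Id}\preceq\Sigma\preceq C\,\mathrm{Id}$ w.h.p. Let $J=\{j:|a_j|\ge1/\log n\}$ and $I=\{i:|b_i|\ge1/\log n\}$, and set
$$\tilde u=u-\sum_{j\in J}a_jA_j-\sum_{i\in I}b_ie_i,\qquad s=(\tilde u^\top\Sigma\tilde u)^{1/2}.$$
With independent copies $\xi_j,\sigma_i,\gamma$ of the variables above, put
$$Y_u=\sum_{j\in J}a_j\xi_j+\sum_{i\in I}b_i\sigma_i+s\gamma .$$

**Theorem 2.1.** *With $\mathcal W_1$ the Wasserstein distance,*
$$\sup_{u\in\mathbb R^N,\ |u|=1}\mathcal W_1\big(\mathrm{Law}(u\cdot\bar X\mid G),\ \mathrm{Law}(Y_u\mid G)\big)\xrightarrow{p}0 .$$

So a projection is nearly Gaussian unless it is correlated with a single margin or a single coordinate of $\bar X$. For odd $n$ the projections of $X$ itself are those with $u_N=0$. The hidden sign $\chi(X)$ still appears in them, since $b_N$ need not be small.

### 2.2 Consequences

Let $\Sigma_0=\big((1-\alpha\theta)\mathrm{Id}+\frac{\theta}{1-\theta}G^\top G/N\big)^{-1}$. Let $v=0$ for even $n$, and $v=(\Sigma_{iN})_{i\le n}/\sqrt{\Sigma_{NN}}$ for odd $n$.

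**Theorem 2.2 (Covariance).** *For every $\varepsilon>0$, w.h.p.*
$$\|\mathrm{Cov}(X\mid G)-\Sigma_0-vv^\top\|_{\rm op}\le n^{-1/2+\varepsilon}.$$
*For odd $n$, w.h.p. $|v|\ge c$.*

Let $d(g)$ be the Hamming distance from $g$ to $\{\pm G_1,\dots,\pm G_m\}$.

**Theorem 2.3 (No spurious constraints).** *W.h.p., for all $g\in\{\pm1\}^n$,*
$$\mu_G\big(|g\cdot X|>\kappa\sqrt n\big)\ge c\,(d(g)/n)^{2/3}.$$

Let $X^1,\dots,X^k$ be independent samples from $\mu_G$. Let $\hat S$ be the set of $g\in\{\pm1\}^n$ with $|g\cdot X^t|\le\kappa\sqrt n$ for all $t\le k$.

**Theorem 2.4 (Recovery).** *Fix $\varepsilon\in(0,1)$.*

1. *There is $C=C(\kappa,\alpha)$ such that $\hat S=\{\pm G_1,\dots,\pm G_m\}$ w.h.p. if $k\ge Cn$.*
2. *If $k\le(1-\varepsilon)\alpha_cn$, every estimator of this set from the samples fails w.h.p.*
3. *If $\kappa\le\kappa_0(\varepsilon)$, part 1 holds with $C=(1+\varepsilon)\alpha_c$, for every $\alpha<\alpha_c$.*

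For small $\kappa$, the number of solutions needed to learn the constraints is thus asymptotically the number of constraints needed to destroy the solutions. These statements are information-theoretic, and we do not determine the sharp constant for fixed $\kappa$.

### 2.3 Cumulants and spiders

Write $\mathrm{cum}_r$ for the $r$-th cumulant. The results above rest on the following estimate.

**Theorem 2.5.** *Fix $r\ge3$ and $\varepsilon>0$. W.h.p., for all unit vectors $u\in\mathbb R^N$,*
$$\big|\mathrm{Var}(u\cdot\bar X\mid G)-u^\top\Sigma u\big|\le n^{-1/2+\varepsilon},$$
$$\Big|\mathrm{cum}_r(u\cdot\bar X\mid G)-\mathrm{cum}_r(\xi)\sum_{j=1}^ma_j^r-\mathrm{cum}_r(\sigma)\sum_{i=1}^Nb_i^r\Big|\le n^{-1/6+\varepsilon}.$$

Here is the reason for this formula. The Fourier expansion of the number of solutions is a sum over bipartite graphs on rows and columns, whose leading low-degree terms are the cycles of [ALS21]. For a cumulant of order $r$, the graphs must also connect $r$ marked columns. A cycle, or a second branching point, in the marked component makes its contribution small in every direction. What remains is a *spider*: $r$ paths leaving one centre. Each leg sums to a resolvent, and the centre contributes a cumulant of $\xi$ or $\sigma$ according as it is a row or a column.

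## 3 Proof Outline

We work in one parity class at a time. Let $\Omega_\pm=\{x\in\{\pm1\}^N:\chi(x)=\pm1\}$.

**Definition 3.1 (Reduced model).** Fix signs $\tau_1,\dots,\tau_m$. The rows $G_j$ are independent and uniform on $\Omega_{\tau_j}$, and $A=G/\sqrt N$. The measure $\mu$ is uniform on $\{x\in\Omega_+:|G_j\cdot x|\le\bar K\text{ for all }j\}$. We write $X$ for a sample and $\langle\cdot\rangle$ for the expectation.

For odd $n$, the pair $(\bar G,\bar X)$ is a reduced model by (1). For even $n$, condition on the signs $\chi(G_j)$. Then $\mu_G$ is a mixture of its restrictions to $\Omega_+$ and $\Omega_-$. Each is a reduced model, the second after negating the first column and the first coordinate. All lemmas below concern the reduced model and are uniform in $(\tau_j)$.

For $g$ uniform on $\Omega_{\tau_j}$, let
$$p_j=\mathbb P\Big(\Big|\sum g_i\Big|\le\bar K\Big),\qquad f_j(g)=\frac{\mathbf 1\{|\sum g_i|\le\bar K\}}{p_j},\qquad h_{j,d}=N^{d/2}\,\mathbb E[f_j(g)g_1\cdots g_d].$$
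Write $x_U=\prod_{i\in U}x_i$ and $gx$ for the coordinatewise product. Put
$$W_U=\mathbb E_{x\in\Omega_+}\Big[x_U\prod_jf_j(G_jx)\Big],\qquad W=W_\emptyset ,$$
so that $\langle X_U\rangle=W_U/W$.

A *graph* is a set of edges $H\subseteq[m]\times[N]$ between rows and columns. Let $\ell(H)$ be the number of rows it touches and $\partial H$ its set of odd-degree vertices. Let $L=\lfloor\log^2N\rfloor$. Given a constant $D$, call $H$ *small* if $\ell(H)\le L$ and all row degrees are at most $D$. Define
$$w(H)=\prod_{(j,i)\in H}A_{ji}\prod_jh_{j,\deg_Hj},\qquad \widetilde W_U=\sum_{H\text{ small},\ \partial H=U}w(H),\qquad\widetilde W=\widetilde W_\emptyset .$$

**Lemma 3.1.** *Fix $r$ and $B$, and let $D\ge r$ be a large enough constant. For large $N$ and $|U|\le r$:*

1. *$\mathbb E(W_U-\widetilde W_U)^2\le N^{-B}$.*
2. *Let $\phi$ be a permutation-invariant function on $\Omega_{\tau_j}$ with $\mathbb E\phi^2\le N$, orthogonal to all polynomials of degree at most $D$. If the single factor $f_j$ in $W_U$ is replaced by $\phi$, the result has second moment at most $N^{-B}$.*

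Products of such sums are indexed by tuples of graphs. A *diagram* $\Gamma=(H_1,\dots,H_k;v_1,\dots,v_r)$ consists of graphs with at most $L^2$ edges each, and of vertices $v_t$ called *terminals*, which need not be distinct. We view $\Gamma$ as the multigraph $H_1+\dots+H_k$ together with the terminals. A vertex is *special* if it is a terminal or has odd degree in some $H_z$. Let $G_\Gamma$ be the product of the entries of $G$ over the edges, with multiplicity, and $e(\Gamma)$ the number of factors.

Fix $\vartheta\in(\theta,1)$ with $\alpha\vartheta^2<1$, which is possible by Lemma 3.6. Fix a constant $M\ge2\max_{j,\,d\le D}|h_{j,d}|$. The *weight* $\mathrm{wt}(\Gamma)$ is $N^{-e(\Gamma)/2}$ times one factor for each row touched by each $H_z$. This factor is $\vartheta$ if the row has degree two in $H_z$, and $M$ otherwise.

**Definition 3.2.** A diagram with $r\ge2$ is *admissible* if:

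- it has at most $r+1$ special vertices, all in one component, called the main component;
- at each vertex, the degree plus the number of terminals located there is even;
- every non-terminal vertex of degree two has two distinct neighbours.

It is a *spider* if its main component has no multiple edges and consists of $r$ paths from a common centre to the terminals, disjoint except at the centre. Paths of length zero are allowed.

The norm of a tensor is $\|\mathsf T\|=\sup_{|u_t|=1}|\mathsf T[u_1,\dots,u_r]|$. We write $O_\prec(N^{-x})$ for a quantity whose norm is w.h.p. at most $N^{-x+\varepsilon}$, for every $\varepsilon>0$.

**Lemma 3.2.** *Fix $k$ and $r\ge2$. Let $\mathsf T(v_1,\dots,v_r)=\sum_\Gamma\beta_\Gamma G_\Gamma$, summed over admissible diagrams with these terminals, with deterministic real coefficients $|\beta_\Gamma|\le C\,\mathrm{wt}(\Gamma)$.*

1. *$\mathsf T=O_\prec(1)$.*
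2. *If $\beta_\Gamma=0$ for all spiders, then $\mathsf T=O_\prec(N^{-1/6})$, and $\mathsf T=O_\prec(N^{-1/2})$ when $r=2$.*
3. *If $r=2$, then $\max_{v_1\ne v_2}|\mathsf T(v_1,v_2)|=O_\prec(N^{-1/2})$.*

The next lemma allows us to divide by $W$.

**Lemma 3.3.** *The random variables $W$ and $1/W$ are bounded in probability.*

For a self-avoiding path $\pi$, let $w_0(\pi)$ be the product of the entries of $A$ along it, times $-\theta$ for each interior row. Let $\mathsf P(v,v')$ be the sum of $w_0(\pi)$ over such paths from $v$ to $v'$ with at most $2L$ edges, so that $\mathsf P(v,v)=1$. Let $P$ be the column–column block of $\mathsf P$, let $Q$ be the row–column block, and let $\mathrm{Id}+R$ be the row–row block.

**Lemma 3.4.** *W.h.p. $\|A\|\le C$ and $c\,\mathrm{Id}\preceq\Sigma\preceq C\,\mathrm{Id}$. Moreover,*
$$P=\Sigma+O_\prec(N^{-1/2}),\qquad Q=\frac{A\Sigma}{1-\theta}+O_\prec(N^{-1/2}).$$
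*The largest absolute entries of $\Sigma-\mathrm{Id}$, $A\Sigma$, $A\Sigma A^\top-(1-\theta)\mathrm{Id}$ and $AA^\top-\mathrm{Id}$ are $O_\prec(N^{-1/2})$.*

These lemmas give Theorems 2.5, 2.1 and 2.2. For Theorem 2.3 we also need to condition on one margin. A *level* of row $j$ is a value $t\in[-\bar K,\bar K]$ of $\sum g_i$ on $\Omega_{\tau_j}$. Let $\nu_j(t)=\mathbb P(\sum g_i=t)/p_j$.

**Lemma 3.5.** *Fix $r\ge0$. Uniformly over rows $j$, levels $t$ and unit vectors $u$,*
$$\frac{\big\langle\mathbf 1\{G_j\cdot X=t\}\,(u\cdot X)^r\big\rangle}{\nu_j(t)}-\mathbb E\big[Y_u^r\mid G,\ \xi_j=t/\sqrt N\big]\xrightarrow{p}0,$$
*where $j$ is added to $J$ in the definition of $Y_u$.*

The only earlier result on the perceptron that we use is an analytic inequality. Let $q(\rho)$ be the probability that two standard Gaussians with correlation $\rho$ both lie in $[-\kappa,\kappa]$. Let $\mathcal I(\rho)=\frac{1+\rho}2\log(1+\rho)+\frac{1-\rho}2\log(1-\rho)$.

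**Lemma 3.6** ([ALS21, Lemma 3.4 and Section 4.7.3])**.** *For every $\alpha'<\alpha_c$ we have $\alpha'\theta^2<1$, and $\alpha'\log(q(\rho)/P_\kappa^2)<\mathcal I(\rho)$ for $0<|\rho|\le1$.*

## 4 Proofs of Main Results

Let $\mathcal K_d(g)=\binom Nd^{-1}\sum_{|T|=d}g_T$. We have $(\sum g_i)\mathcal K_d=(N-d)\mathcal K_{d+1}+d\mathcal K_{d-1}$. Hence, for fixed $d$, $N^{d/2}\mathcal K_d$ is a polynomial in $\sum g_i/\sqrt N$ whose coefficients are within $O(1/N)$ of those of the Hermite polynomial $\mathrm{He}_d$. Any $N-1$ coordinates of a uniform element of $\Omega_\pm$ are independent, so the Berry–Esseen theorem gives
$$p_j=P_\kappa+O(N^{-1/2}),\qquad h_{j,d}=\mathbb E\,\mathrm{He}_d(\xi)+O(N^{-1/2}).\tag2$$
In particular $h_{j,2}=-\theta+O(N^{-1/2})$. Also $h_{j,0}=1$, and $h_{j,d}=0$ for odd $d$.

### 4.1 Proof of Lemma 3.1

The monomials $g_T$ with $|T|\le N/2$ form an orthonormal basis on $\Omega_\pm$, provided we keep only one set from each complementary pair of size $N/2$. So for permutation-invariant $f$ and $y\in\Omega_+$,
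$$\mathbb E f(g)f(gy)=\sum_{d\le N/2}\omega_d(f)\,\mathcal K_d(y),$$
where $\omega_d(f)\ge0$ is the Fourier weight in degree $d$ and $\sum_d\omega_d(f)=\mathbb Ef^2$. Call this function $\Xi_j(y)$ when $f=f_j$. For $y$ uniform on $\Omega_+$, the $\mathcal K_d$ with $d\le N/2$ are orthogonal, $|\mathcal K_d|\le1$, and $\mathbb E\mathcal K_d^2\le2/\binom Nd$. Fix $\lambda\in(1,2)$ with $\lambda\alpha<\alpha_c$.

**Lemma 4.1.** $\ \mathbb E_y\prod_j\max(1,\Xi_j(y))^\lambda\le CN$.

*Proof.* We show that each value of $\rho=\sum y_i/N$ contributes $O(1)$. Its probability lies between $e^{-N\mathcal I(\rho)}/(N+1)$ and $2e^{-N\mathcal I(\rho)}$, and $\rho^2/2\le\mathcal I(\rho)\le\rho^2$. Let $\delta>0$ be a small constant.

The bivariate central limit theorem gives $\Xi_j=q(\rho)/P_\kappa^2+o(1)$ uniformly. By Lemma 3.6 with $\alpha'=\lambda\alpha$, values with $|\rho|\ge\delta$ contribute $e^{-cN}$.

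Now let $|\rho|<\delta$. Apply Cauchy's estimate to $\prod_i(1+zy_i)$ on $|z|=t$, where its modulus is at most $(1+t^2+2t|\rho|)^{N/2}$. This gives
$$\binom Nd|\mathcal K_d(y)|\le t^{-d}e^{Nt^2/2+Nt|\rho|}.$$
Taking $t=(d/N)/(|\rho|+\sqrt{d/N})$, we get $|\mathcal K_d(y)|\le\big(9\max(|\rho|,\sqrt{d/N})\big)^d$. For $4\le d\le N/400$ this is at most $C(\rho^4+N^{-2})$.

For $N/400<d\le N/2$, the bound on $\mathbb E\mathcal K_d^2$ gives $\mathcal K_d(y)^2\le2(N+1)e^{N\delta^2}/\binom Nd\le e^{-cN}$. Finally $\mathcal K_2\le\rho^2$, $\omega_2(f_j)\to\theta^2/2$, and the odd weights vanish. Therefore
$$\Xi_j(y)\le1+(\theta^2/2+C\delta^2+o(1))\rho^2+CN^{-2}.$$
Since $\lambda\alpha\theta^2<1$, the contribution is $O(1)$ for small $\delta$. ∎

*Proof of Lemma 3.1.* Let $\zeta=\sum_{d>D}\omega_d(f)\mathcal K_d$, where $\mathbb Ef^2\le N$. Then $|\zeta|\le N$ and $\mathbb E\zeta^2\le2N^2/\binom N{D+1}$. By Hölder's inequality and Lemma 4.1,
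$$\mathbb E_y\Big[|\zeta|\prod_{j'\ne j}\Xi_{j'}\Big]\le CN^2\binom N{D+1}^{-(\lambda-1)/\lambda}\le N^{-B-2}\tag3$$
for large $D$. The second moment in part 2 equals $\mathbb E_y[y_U\zeta\prod_{j'\ne j}\Xi_{j'}]$ with $f=\phi$, which proves that part.

For part 1, expand each $f_j$ in the basis. The terms are indexed by sets $(T_j)$, that is, by graphs, and are orthogonal as functions of $G$. Averaging against $x_U$ multiplies a term by $\mathbb E_y[y_U\prod_jy_{T_j}]$. This is the indicator that $U\triangle T_1\triangle\cdots\triangle T_m$ is $\emptyset$ or $[N]$. The second case is impossible for small graphs, so these contribute exactly $\widetilde W_U$.

The squared coefficients of the terms with $|T_j|>D$ sum to at most $N^{-B-2}$ for each $j$, by (3) with $f=f_j$. The squared coefficients of all terms, weighted by $\lambda^{\ell(H)}$, sum to
$$\mathbb E_y\Big[y_U\prod_j\big(1+\lambda(\Xi_j-1)\big)\Big]\le CN,$$
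because $|1+\lambda(x-1)|\le\max(1,x)^\lambda$ for $x\ge0$. So the terms with $\ell(H)>L$ contribute at most $CN\lambda^{-L}$. ∎

### 4.2 Proof of Lemma 3.2

We use the trace method, as is usual for graph matrices [AMP16]. Our graphs grow with $N$, so we need a count that loses no exponential factor along paths.

Call a diagram *paired* if every edge has even multiplicity. A diagram involves fewer than $N$ entries of each row, so $\mathbb EG_\Gamma$ is $1$ if $\Gamma$ is paired and $0$ otherwise. The *excess* of a connected paired diagram is
$$\mathrm{ex}(\Gamma)=\frac{e(\Gamma)}2-\#\{\text{vertices}\}=\sum_v\Big(\frac{\deg v}4-1\Big),$$
an integer that is at least $-1$.

**Lemma 4.2.** *Fix $k,r,n_0$ and an integer $t$.*

1. *The connected paired diagrams with at most $n_0$ special vertices and excess at least $t$ have total weight at most $N^{-t+o(1)}$.*
2. *A connected paired diagram without special vertices has positive excess, unless it is a cycle lying in exactly two of the $H_z$. The connected paired diagrams without special vertices have total weight $O(1)$.*

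*Proof.* A non-special vertex lies in at least two of the $H_z$ and has even degree in each. If its total degree is four, it has two neighbours, and both edges lie in the same two graphs. Call such a vertex *plain*. Any other non-special vertex has degree at least six, so $\deg v/4-1\ge\deg v/12$. Hence the non-plain vertices have total degree at most $12(\mathrm{ex}+n_0)$.

If all vertices are plain, the diagram is a doubled cycle. These have excess zero and total weight at most $k^2\sum_\ell(\alpha\vartheta^2)^\ell=O(1)$.

Otherwise put $E=12(\mathrm{ex}+n_0)+1=O(L^2)$. There are at most $E$ non-plain vertices, joined by at most $E$ chains with plain interiors. Up to relabelling, the diagram is determined by the following data:

- which non-plain vertices are rows, and where the terminals are;
- the two ends and the length of each chain;
- the set of graphs containing each chain.

This gives $(\log N)^{O(E)}$ possibilities. Each column has at most $N$ possible labels and each row at most $\alpha N$. A plain row carries the factor $\vartheta^2\le1/\alpha$. So each possibility has total weight at most $C^EN^{-\mathrm{ex}}$. Summing the geometric series in $\mathrm{ex}$ proves both parts. ∎

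Weights multiply over components. Hence all paired diagrams without special vertices have total weight $e^{O(1)}$, and those with boundedly many have total weight $N^{O(1)}$.

Call a diagram *long* if $\sum_z\ell(H_z)\ge L/2$. In Sections 4.3 and 4.4, the coefficient of a long diagram is always at most $e^{-cL}\mathrm{wt}(\Gamma)$, by the choice of $\vartheta$ and $M$. Any sum over long diagrams therefore has second moment at most $e^{-cL}N^{O(1)}$, even after summing over terminals. We will add and remove long diagrams freely.

*Proof of Lemma 3.2.* Split the $r$ indices into two nonempty sets and regard $\mathsf T$ as a matrix. For a fixed multiple $q$ of three, $\|\mathsf T\|^{2q}\le\mathrm{tr}(\mathsf T\mathsf T^\top)^q$. The trace is a sum over cyclic sequences $\Gamma_1,\dots,\Gamma_{2q}$ in which consecutive diagrams share the terminals of the first and second set alternately. Only sequences whose concatenation is paired contribute to the expectation.

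All the main components lie in one component $\Lambda$ of the concatenation, and the other components have no special vertices. If $\mathrm{ex}(\Lambda)\ge t$ for all contributing sequences, Lemma 4.2 gives
$$\mathbb E\|\mathsf T\|^{2q}\le N^{-t+o(1)}.\tag4$$
Part 1 follows from $t=-1$ and Markov's inequality with $q$ large.

For part 2, fix a spanning tree $\mathcal T$ of $\Lambda$. Then
$$2(\mathrm{ex}(\Lambda)+1)=\sum_{e\notin\mathcal T}\mathrm{mult}(e)+\sum_{e\in\mathcal T}(\mathrm{mult}(e)-2).\tag5$$
Call a group of the $\Gamma_p$ *costly* if their main components use an edge outside $\mathcal T$, or together use some edge of $\mathcal T$ at least three times. Since $3x-2\ge x$ for $x\ge1$, the right side of (5) is at least the size of any collection of disjoint costly groups. We split $\mathsf T$ into boundedly many parts according to the following cases.

*Case A: the main component has a cycle of distinct edges, or an edge of multiplicity at least three.* Each $\Gamma_p$ is then costly by itself. So (4) holds with $t=q-1$, and this part is $O_\prec(N^{-1/2})$.

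*Case B: the main component is a tree with multiplicities one and two.* By admissibility every leaf is a terminal, so every edge has terminals on both sides.

Suppose every edge has a side with exactly one terminal. The parity condition then makes every edge simple. For $r=2$ the tree is a path. For $r\ge3$, orient each edge away from that side and take a sink. Each branch at the sink contains one terminal, so it is a path. Either way $\Gamma$ is a spider, which is excluded. In particular Case B does not occur for $r=2$.

So some edge separates two terminals from two others, say $v_1,v_2$ from $v_3,v_4$. Take $\{1,3\}$ as the first set of indices. In $\Gamma_p$, the path from $v_1$ to $v_2$ and the path from $v_3$ to $v_4$ are disjoint. Let $x\ne y$ be the ends of the shortest path joining them. There are three walks from $x$ to $y$ that use distinct copies of edges:

- this shortest path;
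- from $x$ to $v_1$, then to $v_3$ inside one neighbour of $\Gamma_p$, then to $y$;
- from $x$ to $v_2$, then to $v_4$ inside the other neighbour, then to $y$.

If all three stay in $\mathcal T$, they cross a common edge. Thus $\{\Gamma_{p-1},\Gamma_p,\Gamma_{p+1}\}$ is costly. So (4) holds with $t=q/3-1$, and this part is $O_\prec(N^{-1/6})$.

For part 3, expand $\sum_{v_1\ne v_2}\mathbb E\,\mathsf T(v_1,v_2)^{2q}$ in the same way. Each of the $2q$ diagrams contains a path from $v_1$ to $v_2$. This path leaves $\mathcal T$ or uses the first edge of the tree path. Hence (5) is at least $2q-2$, and the sum is at most $N^{-q+2+o(1)}$. ∎

### 4.3 Proof of Lemma 3.3 and Lemma 3.4

*Proof of Lemma 3.3.* We have $W\ge0$ and $\mathbb EW=1$. For the lower bound we construct an approximate inverse. Let
$$W'=\sum_{H\text{ small},\ \partial H=\emptyset}(-1)^{\#\text{components of }H}\,w(H).$$
By Lemma 4.2, $\mathbb EW'^2=O(1)$.

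Expand $\widetilde WW'$ over pairs $(H_1,H_2)$, and remove those with $\ell(H_1)+\ell(H_2)>L$. Next remove the pairs for which some component of $H_1\cup H_2$ is not a cycle. Every term in the second moment of their sum has a component of positive excess, so that second moment is at most $N^{-1+o(1)}$.

For the remaining pairs with $H_1\ne H_2$, move the first cycle of $H_1\triangle H_2$, in a fixed order, to the other graph. This is a sign-reversing involution. We are left with the deterministic sum of $(-1)^{\#\text{components}}w(H)^2$ over disjoint unions of cycles with $\ell(H)\le L/2$.

Put $\eta_0=\sum_{\ell\ge2}(\alpha\theta^2)^\ell/(2\ell)$. The terms with $t$ cycles sum to $(-\eta_0)^t/t!+o(1)$ and are bounded by $C^t/t!$. Hence $WW'\to e^{-\eta_0}>0$ in probability. As $W'$ is bounded in probability, so is $1/W$. ∎

*Proof of Lemma 3.4.* We can generate $G$ from a matrix $G'$ of independent signs, by flipping a uniformly chosen entry in each row of the wrong parity. W.h.p. no column receives more than $\log N$ flips, and then
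$$\|A-G'/\sqrt N\|\le2\sqrt{(\log N)/N}.\tag6$$
By the Bai–Yin theorem [BY93], the largest and smallest of the $\min(m,N)$ singular values of $A$ therefore tend to $1+\sqrt\alpha$ and $|1-\sqrt\alpha|$. For $\alpha\le1$ we have $\Sigma^{-1}\succeq(1-\alpha\theta)\mathrm{Id}$. For $\alpha>1$ the least eigenvalue of $\Sigma^{-1}$ tends to
$$1-\alpha\theta+\frac{\theta(\sqrt\alpha-1)^2}{1-\theta}=\frac{(1-\theta\sqrt\alpha)^2}{1-\theta}>0 .$$
This proves the first assertion.

Multiplying a block of $\mathsf P$ by $A$ or $A^\top$ adds an edge at the start of a path. There are three possibilities.

- The result is a self-avoiding path.
- The new edge repeats the first edge. Summing over the old starting vertex gives a path shorter by one edge. The sum produces the factor $1+O(L/N)$ if that vertex is a column, and $\alpha+O(L/N)$ if it is a row. There is also a factor $-\theta$ if the new starting vertex was an interior row.
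- The new edge closes a cycle. These terms are admissible and are not spiders.

By parts 1 and 2 of Lemma 3.2, the following identities hold up to $O_\prec(N^{-1/2})$:
$$AP=Q-\theta Q,\qquad -\theta A^\top Q=(P-\mathrm{Id})-\alpha\theta P,\qquad AQ^\top=R+\mathrm{Id}-\theta R .$$
The first two give $\Sigma^{-1}P=\mathrm{Id}+O_\prec(N^{-1/2})$, and hence the formulas for $P$ and $Q$. By part 3 of Lemma 3.2, the largest entries of $P-\mathrm{Id}$, $Q$, $R$ and $AA^\top-\mathrm{Id}$ are $O_\prec(N^{-1/2})$. Together with the third identity, this proves the entrywise bounds. ∎

### 4.4 Proof of Theorem 2.5

Consider first the reduced model. Odd cumulants vanish by symmetry, so let $r\ge2$ be even and $\omega=e^{2\pi\mathrm i/r}$.

We use Cartier's replica formula for cumulants (see [Syl75]). Let $F(x)=\sum_dm_dx^d/d!$ with $m_0=1$. Then $\sum_{z\in\mathbb Z_r}\log F(\omega^zx)$ contains only powers of $x^r$. Comparing coefficients of $x^r$ in its exponential gives
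$$(\log F)^{(r)}(0)=\frac1r\sum_{z_1,\dots,z_r\in\mathbb Z_r}\omega^{z_1+\dots+z_r}\prod_{z\in\mathbb Z_r}m_{\#\{t:\,z_t=z\}}.\tag7$$
Apply this to $F(x)=\langle e^{xu\cdot X}\rangle$. We get $W^r\mathrm{cum}_r(u\cdot X)=\mathsf T[u,\dots,u]$, where
$$\mathsf T(i_1,\dots,i_r)=\mathrm{Re}\ \frac1r\sum_{z_1,\dots,z_r}\omega^{z_1+\dots+z_r}\prod_zW_{U_z}.$$
Here $U_z$ is the set of columns occurring an odd number of times among the $i_t$ with $z_t=z$. We call $z_t$ the colour of terminal $t$.

By Lemma 3.1 with $B=3r+1$, w.h.p. $|W_U-\widetilde W_U|\le N^{-r}$ for all $|U|\le r$. Since $|W_U|\le W$, replacing each $W_{U_z}$ by $\widetilde W_{U_z}$ costs $O_\prec(N^{-1})$. Now expand over tuples $(H_z)$ with $\partial H_z=U_z$, and keep only those with $\sum_z\ell(H_z)\le L$.

**Step 1: disconnected terms cancel.** Consider the component of the diagram containing $i_1$, and suppose it contains exactly $r'$ terminals. Increase all colours in this component by one, for edges and terminals alike. This is a bijection on such terms. It preserves $\prod_zw(H_z)$ and multiplies the phase by $\omega^{r'}$. Hence the terms with $r'<r$ sum to zero.

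The remaining diagrams are admissible, with coefficients at most $r^r\mathrm{wt}(\Gamma)$. By Lemma 3.2, we may keep only the spiders, at a cost of $O_\prec(N^{-1/6})$, or $O_\prec(N^{-1/2})$ if $r=2$.

**Step 2: summing the colours.** Let $r\ge4$. A spider term is specified by a centre $v$, legs $\pi_t$ from $v$ to $i_t$, the colours $z_t$, and graphs $H'_z$ with $\partial H'_z=\emptyset$ that avoid the legs. The leg $\pi_t$ must have colour $z_t$ throughout.

If $v$ is a column, each colour must occur an even number of times among the $z_t$. By (7), the sum over colours gives $\mathrm{cum}_r(\sigma)$.

If $v$ is a row $j$, it contributes $\prod_zh_{j,\#\{t:z_t=z\}}$. Since $\sum_d\mathbb E\,\mathrm{He}_d(\xi)x^d/d!=\mathbb Ee^{x\xi-x^2/2}$, formulas (2) and (7) show that the sum over colours is $\mathrm{cum}_r(\xi)+O(N^{-1/2})$.

Write $c_v=\mathrm{cum}_r(\sigma)$ for columns and $c_v=\mathrm{cum}_r(\xi)$ for rows. Replace the centre's factor by $c_v$, and replace $h_{j,2}$ by $-\theta$ along the legs. This changes each coefficient by $O(LN^{-1/2})\mathrm{wt}(\Gamma)$, so it costs $O_\prec(N^{-1/2})$. We are left with
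$$\sum_vc_v\sum_{\pi_1,\dots,\pi_r}\ \sum_{(H'_z)}\ \prod_tw_0(\pi_t)\prod_zw(H'_z),\tag8$$
where the legs meet only at $v$ and the $H'_z$ avoid them.

**Step 3: removing the disjointness.** Without these two conditions, and up to long diagrams, (8) equals $\widetilde W^r\sum_vc_v\prod_t\mathsf P(v,i_t)$.

The added diagrams $(\pi_1,\dots,\pi_r,H'_1,\dots,H'_r;i_1,\dots,i_r)$ are admissible. Indeed, their special vertices are among $v$ and the terminals, the parity condition holds because $r$ is even, and $v$ has degree at least $r\ge4$ if it is not a terminal. Each added diagram has a cycle or a multiple edge in its main component, so none is a spider. By Lemma 3.2 they contribute $O_\prec(N^{-1/6})$.

Dividing by $W^r$ with Lemma 3.3, we obtain, uniformly in $u$,
$$\mathrm{cum}_r(u\cdot X)=\mathrm{cum}_r(\xi)\sum_j(Qu)_j^r+\mathrm{cum}_r(\sigma)\sum_i(Pu)_i^r+O_\prec(N^{-1/6}).$$
For $r=2$ a spider is a single path of one colour, and the sum over colours is $1$. The same steps give $\langle XX^\top\rangle=P+O_\prec(N^{-1/2})$. Lemma 3.4 lets us replace $Qu$ and $Pu$ by $a$ and $b$. This proves the theorem for the reduced model, and so for odd $n$.

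For even $n$, the approximating expressions do not change when a column of $G$ and the same coordinate of $u$ are negated. So the moments of $u\cdot X$ in the two parity classes are within the stated errors of the same bounded numbers. The same is then true of their mixture, and the result for its cumulants follows. ∎

### 4.5 Proof of Theorem 2.1 and Theorem 2.2

By a diagonal argument there are events of probability tending to one on which any countably many of our estimates hold with deterministic error terms. We call matrices in these events *good*, and argue along arbitrary sequences of good matrices.

*Proof of Theorem 2.1.* We have $|a|,|b|\le C$, so $|I|+|J|=O(\log^2n)$. Let $I',J'$ be any sets of this size, and let $u'=u-\sum_{J'}a_jA_j-\sum_{I'}b_ie_i$. The entrywise bounds of Lemma 3.4 give
$$u^\top\Sigma u=(1-\theta)\sum_{j\in J'}a_j^2+\sum_{i\in I'}b_i^2+u'^\top\Sigma u'+o(1).\tag9$$
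In particular $\mathrm{Var}\,Y_u=u^\top\Sigma u+o(1)$. For $r\ge3$, the indices outside $J$ and $I$ contribute $O(1/\log n)$ to the sums in Theorem 2.5. So each moment of $u\cdot\bar X$ is within $o(1)$ of that of $Y_u$, uniformly in $u$.

The variables $Y_u$ are uniformly subgaussian. Hence any sequence of good matrices and unit vectors has a subsequence along which both laws converge, with all moments, to the same limit. This proves the theorem, both for $\mu_G$ and for the reduced model. ∎

*Proof of Theorem 2.2.* By Theorem 2.5, the covariance is within $n^{-1/2+\varepsilon}$ of the upper left $n\times n$ block of $\Sigma$. For even $n$ this block is $\Sigma_0$.

For odd $n$, block inversion shows that it equals $\Sigma_0+vv^\top$, and that
$$v=-\frac{\theta\sqrt{\Sigma_{NN}}}{1-\theta}\,\Sigma_0y,\qquad y_i=\sum_jA_{ji}A_{jN}\quad(i\le n).$$
Chebyshev's inequality gives $|y|^2\to\alpha$ in probability. Since $\Sigma_{NN}\ge c$ and $\Sigma_0\succeq c\,\mathrm{Id}$, we get $|v|\ge c$. ∎

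### 4.6 Proof of Lemma 3.5

By Lemma 3.4, $a(A_j)=e_j+o(1)$ and $b(A_j)=o(1)$ in the maximum norm. Polarizing Theorem 2.5, we see that the joint cumulants of $(A_j\cdot X,\,u\cdot X)$ are within $o(1)$ of those of $(\xi_j,Y_u)$, uniformly in $j$ and $u$. The same follows for joint moments. It remains to replace the indicator by a polynomial.

Take $D$ from Lemma 3.1 with $B=4r+5$. Let $p$ be the polynomial of degree at most $D$ such that
$$\sum_{t'}\nu_j(t')\,p(t'/\sqrt N)\,\psi(t'/\sqrt N)=\psi(t/\sqrt N)\tag{10}$$
for all polynomials $\psi$ of degree at most $D$. The moment matrix of the rescaled $\nu_j$ converges to that of $\xi$, which is invertible. So $p$ exists and has uniformly bounded coefficients. By Stirling's formula, $\nu_j(t)\ge c/\sqrt N$. Hence
$$\phi(g)=f_j(g)\Big(\frac{\mathbf 1\{\sum g_i=t\}}{\nu_j(t)}-p\Big(\frac{\sum g_i}{\sqrt N}\Big)\Big)$$
has $\mathbb E\phi^2=O(\sqrt N)$. By (10) and symmetry, $\phi$ is orthogonal to all polynomials of degree at most $D$.

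Expand $(u\cdot X)^r$ in the monomials $X_U$; the coefficients have $\ell^1$ norm at most $N^{r/2}$. Part 2 of Lemma 3.1, a union bound over $j,t,U$, and Lemma 3.3 give, w.h.p. and uniformly,
$$\frac{\langle\mathbf 1\{G_j\cdot X=t\}(u\cdot X)^r\rangle}{\nu_j(t)}=\big\langle p(A_j\cdot X)(u\cdot X)^r\big\rangle+o(1)=\mathbb E[p(\xi)\psi(\xi)]+o(1).$$
Here $\psi(x)=\mathbb E[Y_u^r\mid G,\xi_j=x]$ is a polynomial of degree at most $r$ with bounded coefficients. By (10), the right side is $\psi(t/\sqrt N)+o(1)$. ∎

### 4.7 Proof of Theorem 2.3

**Lemma 4.3.** *Let $\delta=(3+\kappa)^{-2}$. In the reduced model there is $c_0>0$ such that w.h.p.:*

1. *$\mu(|g\cdot X|>\bar K)\ge c_0$ for all $g\in\{\pm1\}^N$ with $d(g)\ge\delta N$.*
2. *$\mu(u\cdot X\ge c_0\mid G_j\cdot X=t)\ge c_0$ for all rows $j$, levels $t$ and unit vectors $u$ with $|u\cdot A_j|\le\sqrt\delta$.*

*Proof.* Take a sequence of good matrices and unit vectors, and list the $a_j$ and the $b_i$ in order of decreasing modulus. Along a subsequence the lists converge termwise and $u^\top\Sigma u$ converges. Comparing cumulants, $Y_u$ converges in law to
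$$Y^*=\sum_ka_k^*\xi_k+\sum_kb_k^*\sigma_k+s_*\gamma$$
for some $s_*\ge0$. If $s_*>0$, then $Y^*$ is unbounded above.

Suppose $s_*=0$. Then the essential supremum of $Y^*$ is $\kappa\sum|a_k^*|+\sum|b_k^*|$. Apply (9) with $I',J'$ the first $k$ entries of each list. It shows that $|u'|\to0$ as $n\to\infty$ and then $k\to\infty$. The vectors $A_j$ and $e_i$ are asymptotically orthonormal, so
$$\sum_k(a_k^*)^2+\sum_k(b_k^*)^2=1,\tag{11}$$
and $a_k^*,b_k^*$ are the limits of the corresponding $u\cdot A_j$ and $u_i$.

If part 1 fails for every $c_0$, we get such a sequence with $u=g/\sqrt N$ and $|Y^*|\le\kappa$ almost surely. Then $s_*=0$ and $\sum|a_k^*|\le1$. Also $b^*=0$, since $|u_i|\to0$. By (11), $|a_1^*|=1$. So $|u\cdot A_j|\to1$ for some rows $j$, contradicting $d(g)\ge\delta N$.

If part 2 fails for every $c_0$, list the distinguished row separately, with limiting coefficient $a_0^*$. By Lemma 3.5 there is $x\in[-\kappa,\kappa]$ such that almost surely
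$$a_0^*x+\sum_{k\ge1}a_k^*\xi_k+\sum_kb_k^*\sigma_k+s_*\gamma\le0 .$$
So $s_*=0$, $|a_0^*|\le\sqrt\delta$, and $\kappa\sum_{k\ge1}|a_k^*|+\sum|b_k^*|\le\kappa|a_0^*|$. The coefficients then have $\ell^1$ norm at most $(2+\kappa)\sqrt\delta<1$, contradicting (11). ∎

*Proof of Theorem 2.3.* Completion does not decrease $d(g)$, so by (1) we may work in dimension $N$. Part 1 of Lemma 4.3 handles $d=d(g)\ge\delta N$.

For $1\le d<\delta N$, negate $g$ if necessary and write $g=G_j+2\sqrt d\,u$. Then $|u|=1$ and $|u\cdot A_j|=\sqrt{d/N}$. By part 2 of Lemma 4.3 and Lemma 3.5 with $r=0$,
$$\mu(g\cdot X>\bar K)\ge\frac{c_0}2\sum_{t>\bar K-2c_0\sqrt d}\nu_j(t).\tag{12}$$
The levels are four apart, and the top level is $\bar K$ or $\bar K-2$. So (12) is at least $c\sqrt{d/N}$ if the top level is $\bar K$, or if $d$ exceeds a constant $d_0$. For odd $n$ the top level is always $\bar K$, and we are done.

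For even $n$ it remains to treat $d\le d_0$. The top level of row $j$ is $\bar K$ in one of the two parity classes, so we need a lower bound on the mass of each class. Let $p_\pm$ be the value of $p_j$ when $\tau_j=\pm1$, and let $W^\pm$ be the value of $W$ for the two classes. Then
$$\frac{|S(G)\cap\Omega_+|}{|S(G)\cap\Omega_-|}=\frac{W^+}{W^-}\Big(\frac{p_+}{p_-}\Big)^{\sum_j\chi(G_j)}.$$
The $\chi(G_j)$ are independent uniform signs. By (2) and Lemma 3.3, the logarithm of this ratio is bounded in probability. So w.h.p. both classes have mass at least $1/\log n$. The probability in question is then at least $c/(\sqrt n\log n)\ge(d_0/n)^{2/3}$. ∎

### 4.8 Proof of Theorem 2.4

**Part 1.** Clearly $\pm G_j\in\hat S$. On the event of Theorem 2.3, the expected number of other elements of $\hat S$ is at most
$$\sum_{d\ge1}2m\binom nd\exp\big(-ck(d/n)^{2/3}\big).\tag{13}$$
Since $\log\binom nd\le d\log(en/d)\le3n^{1/3}d^{2/3}$, this tends to zero when $k\ge4n/c$.

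**Part 2.** By (2) and Lemma 3.3, w.h.p. $|S(G)|\ge2^nP_\kappa^me^{-o(n)}$. We may assume that the estimator is deterministic. There are at most $2^{nk}$ inputs, and each output is correct for at most $(2m)^m$ matrices. So the probability of success is at most
$$o(1)+2^{nk}(2m)^m\,2^{-mn}\big(2^nP_\kappa^me^{-o(n)}\big)^{-k}=o(1)+2^{\,m(k/\alpha_c-n)+o(n^2)}=o(1).$$

**Part 3.** We work in dimension $N$, and all constants in this part are absolute. As $\kappa\to0$ we have $\alpha_c\sim\log2/\log(1/\kappa)$, so $\alpha$ is small. Let $\Pi$ be the projection onto $\ker A$, and note that $\Sigma\succeq\Pi$. There are constants $\delta_1,\eta>0$ such that the following hold w.h.p.

- (a) The $m$ singular values of $A$ lie in $[3/4,5/4]$.
- (b) $|\Pi w|^2\ge|w|^2/2$ for every $w$ with at most $2\delta_1N$ nonzero entries.
- (c) If $d(g)\ge\delta_1N$ and $w$ has at most $\sqrt N$ nonzero entries, then $|\Pi(g/\sqrt N-w)|\ge\eta$.

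Fact (a) is the Bai–Yin theorem. For (b), an $m\times l$ matrix of independent signs has norm at most $C(\sqrt m+\sqrt l+t)$ with probability at least $1-2e^{-t^2}$ [Ver18, Theorem 4.4.5]. A union bound over supports and (6) give $|Aw|\le|w|/2$ when $\alpha$ and $\delta_1$ are small. Together with (a), this gives (b).

Fact (c) is a robust form of Odlyzko's theorem on spans of sign vectors [Odl88]. Suppose $|g/\sqrt N-w-A^\top z|<\eta\le1/10$. Then (a) and (b) give $|z|\le4$. With $\psi(x)=\min(1,||x|-1|)$, we have $N^{-1}\sum_i\psi((G^\top z)_i)\le\eta+o(1)$.

By (6), symmetrization, the contraction principle and bounded differences, this average is w.h.p. within $C\sqrt\alpha$ of $\mathbb E\psi(\sum z_j\sigma_j)$, uniformly over $|z|\le4$. Every limit in law of such sums has the form $\sum z_k^*\sigma_k+s_*\gamma$. It is supported on $\{\pm1\}$ only if it has a single nonzero term. So for small $\eta$ and $\alpha$ we have $|z\mp e_j|\le\sqrt{\delta_1}/2$ for some $j$. This forces $d(g)<\delta_1N$, which proves (c).

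Now put $\delta_0=\kappa^{\varepsilon/2}$ and split the candidates into two groups.

*Candidates with $d(g)\ge\delta_0N$.* Let $u=g/\sqrt N$. The Gaussian coefficient of $Y_u$ satisfies
$$s\ge|\Pi\tilde u|=\Big|\Pi\Big(u-\sum_{i\in I}b_ie_i\Big)\Big|.$$
If $d(g)\ge\delta_1N$, this is at least $\eta$ by (c). Otherwise subtract the nearest $\pm A_j$, which $\Pi$ annihilates, and apply (b) to get $s\ge\sqrt{\delta_0}$. So $s\ge\sqrt{\delta_0}$ in both cases, for small $\kappa$. By Theorem 2.1, a sample satisfies the constraint $g$ with probability at most $\kappa/\sqrt{\delta_0}=\kappa^{1-\varepsilon/4}$ for large $n$. Since $(1+\varepsilon)(1-\varepsilon/4)>1$, we have $2^N\kappa^{(1-\varepsilon/4)k}\to0$ when $k\ge(1+\varepsilon)\alpha_cn$ and $\kappa$ is small.

*Candidates with $1\le d=d(g)<\delta_0N$.* We claim that (12) holds with an absolute constant $c_0$. The vector $u$ used there is sparse. By Lemma 3.5, the conditional law of $u\cdot X$ is close to that of $a_jt/\sqrt N+Y'$, where $Y'=Y_u-a_j\xi_j$ is symmetric. By (9) and (b),
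$$\mathrm{Var}\,Y'\ge|\Pi u|^2-o(1)\ge\tfrac12-o(1).$$
Also $\mathbb EY'^4\le C(\mathrm{Var}\,Y')^2$. By (a), $|a_j|\le\|A\Sigma\|/(1-\theta)\le4/(3\theta)\le2$, so the shift $a_jt/\sqrt N$ is at most $2\kappa$ in modulus. The Paley–Zygmund inequality proves the claim.

For small $\kappa$ we have $\nu_j(t)\ge1/\sqrt N$. So the bound of Theorem 2.3 holds for these candidates with an absolute constant $c$. On the other hand,
$$\log\binom Nd\le\delta_0^{1/4}N(d/N)^{2/3},$$
and $\delta_0^{1/4}/\alpha_c\to0$ as $\kappa\to0$. Hence, for small $\kappa$ and $k\ge\alpha_cn$, these candidates contribute $o(1)$ to the union bound (13). ∎
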